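# The Cost of Conflict in Sybil-Proof Cake Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a cake is divided, without money, among players who can report under any number of names at no cost. Mazorra and Della Penna showed that a truthful Sybil-proof mechanism can promise each of $n$ players an expected value of $2^{1-n}$, and no more. Their bound comes from identical valuations, but their mechanism loses as much on every instance. We ask how much can be recovered when players want different things. Normalize each player's value for the cake to $1$, let $\mathrm{OPT}$ be the optimal welfare, and call $\Delta=n-\mathrm{OPT}$ the *conflict* of the instance.

We construct a mechanism that is truthful, Sybil-proof and envy-free, all in expectation, and gives every player expected value exactly $\max\{e^{-\Delta},2^{1-n}\}$. When the number of players is unrestricted, this dependence on the conflict is exactly optimal. For every $D\ge0$, no truthful Sybil-proof mechanism guarantees more than a fraction $e^{-D}$ of the optimal welfare on all instances of conflict at most $D$. The exponent remains asymptotically sharp when $D\to\infty$ with $D=o(n)$. Finally, for each fixed $\alpha\in(0,1)$, every such mechanism has instances in which all players could simultaneously receive value $\alpha$, yet its total welfare is at most $\left(\frac{1+\alpha}{2}\right)^{n-o(n)}$.

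## 1 Introduction

A mechanism that cannot verify identities must make sure that a second name is never worth having. Without payments, it can do so by destroying part of what it distributes. Mazorra and Della Penna [9] call this *pie shrinking with crowding*. In their cake-cutting mechanism, each additional report halves everybody's expected share, so the welfare is $n/2^{n-1}$. They prove that this is the best possible worst case.

That worst case consists of players with the same valuation. However, cake cutting is useful mainly because valuations differ. If each player cares mostly about her own part of the cake, then almost nothing is in dispute, and one may hope to destroy almost nothing.

We show that it suffices to shrink the pie according to the amount in dispute. Each unit of conflict then costs all players a factor $e$. We also show that, when the players are many compared with the conflict, no mechanism can guarantee a smaller factor. This holds even if the conflict is spread so thinly that each player could keep 99% of her value.

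### 1.1 Simple Example

Take $100$ players and cut the cake into $100$ equal intervals. Player $i$ has value $0.99$ spread uniformly over the $i$th interval, and $0.01$ spread uniformly over the rest. Then $\mathrm{OPT}=99$ and $\Delta=1$. The mechanism of [9] gives each player $2^{-99}$. Halving separately at each point, according to how many players want it, does no better, since everybody wants every point a little.

Our mechanism runs the following lottery on this instance. With probability $1/e$, each player receives her own interval. With probability $1/e$, a uniformly random player receives the whole cake. Otherwise nothing is allocated. Each player obtains $0.99/e+0.01/e=1/e$. A player who adds a Sybil copying someone else's valuation raises the conflict to $2$ and obtains at most $2/e^2<1/e$.

### 1.2 Related Literature

Sybil attacks were described by Douceur [5], and false-name bids in auctions by Yokoo, Sakurai and Matsubara [15]. When identities are verified, cake can be divided proportionally and truthfully in expectation [1, 11].

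The closest works are [9] and the earlier paper of Tsuruta et al. [14]. In [14], the authors show that false-name-proofness, ex-post envy-freeness and Pareto efficiency are incompatible in randomized cake cutting. They also give a mechanism, worst-case optimal in the class they consider, whose allocations shrink exponentially in the number of agents. In [9], the authors obtain the exact worst-case welfare $n/2^{n-1}$. Later work treats rebates [10], cost sharing [8], and single-parameter allocation with payments [13]. We know of no earlier bound for Sybil-proof cake cutting in terms of $n-\mathrm{OPT}$.

In truthful allocation without Sybils, normalized welfare is studied in [2, 7]. Cole, Gkatzelis and Goel [3] discard resources to imitate payments. For divisible goods, their mechanism gives each player at least $1/e$ of her value in the allocation that maximizes Nash welfare. Its welfare is therefore at least $\alpha n/e$ whenever all players can simultaneously receive $\alpha$. In [4], they combine a two-player version with a dictatorial mechanism.

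We borrow several ideas. Our mechanism aligns every payoff with the welfare, as in Groves [6], discards resources as in [3], and combines two mechanisms as in [4]. Its analysis uses the function $te^{1-t}$, which appears in the dominant-strategy pro-rata mechanism of [9]. Proposition 2 adapts the halving argument of [9]. Lemma 7 is a discrete form of Myerson's envelope argument [12], averaged over a square of reports much as in [13].

### 1.3 Our contributions

Throughout, identities are free, players maximize expected value, and Sybil-proofness includes truthfulness.

- We give a Sybil-proof mechanism, envy-free in expectation, in which every player obtains $\max\{e^{-\Delta},2^{1-n}\}$ (Theorem 1). No player is ever worse off than in [9].
- We prove that $e^{-D}$ is exactly the best guarantee over instances with conflict at most $D$ and any number of players. This holds both for the smallest payoff and for the fraction of optimal welfare. The exponent stays asymptotically sharp for $D\to\infty$ with $D=o(n)$ (Theorem 3 and Corollary 4).
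- We prove that, for each fixed $\alpha<1$, the worst-case total welfare is exponentially small in $n$ even on instances where all players can simultaneously receive $\alpha$ (Theorem 5).

When $D$ is a constant fraction of $n$, we determine the exponent only up to a factor of at most $1/\ln2$.

### 1.4 Organization of the paper

Section 2 presents the model and the mechanism. Section 3 states the lower bounds and the lemmas behind them. The appendix contains the proofs.

### 1.5 Notation

The cake is $[0,1]$. We write $\lambda$ for Lebesgue measure and $\lambda_I$ for the uniform probability measure on an interval $I$. For a measure $\mu$ and a function $x$, we put $\mu(x)=\int x\,d\mu$. The inequality $\nu\le\mu$ means $\nu(S)\le\mu(S)$ for every Borel set $S$. Commas denote concatenation of lists, $G_{-j}$ is the list $G$ without its $j$th entry, and $[m]=\{1,\dots,m\}$.

## 2 Sybil-Proof Cake Cutting

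### 2.1 Preliminary

**Cake-cutting model, see [9]:** A *valuation* is a non-atomic Borel probability measure on the cake. A measure is *simple* if it has a density that is piecewise constant with finitely many pieces. A *profile* is a finite list of valuations. A *mechanism* assigns random, pairwise disjoint slices to the reports in each profile, and may discard the rest.

The *share* of a report is the function that gives, at each point, the probability that the report receives that point. We assume the usual joint measurability, so a share $x$ has expected value $\mu(x)$ under $\mu$. As in [9], mechanisms are symmetric: the share $x(\nu\mid F)$ of a report $\nu$ depends only on $\nu$ and on the multiset $F$ of other reports. We write
$$U(\mu\mid F)=\mu\big(x(\mu\mid F)\big).$$
The welfare on a profile $P=(\mu_1,\dots,\mu_n)$ is $\mathbf W(P)=\sum_iU(\mu_i\mid P_{-i})$. A mechanism is *envy-free in expectation* if no truthful player values another player's share above her own.

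**Sybil-proofness, see [9]:** A mechanism is *Sybil-proof* if, for every valuation $\mu$, every profile $F$ and every $G=(\nu_1,\dots,\nu_k)$ with $k\ge1$,
$$\sum_{j=1}^k\mu\big(x(\nu_j\mid F,G_{-j})\big)\le U(\mu\mid F).\tag{1}$$
The case $k=1$ is truthfulness in expectation.

**Conflict:** The conflict of $P=(\mu_1,\dots,\mu_n)$ is
$$\Delta(P)=n-\mathrm{OPT}(P)=\min_{S_1,\dots,S_n\text{ disjoint}}\ \sum_{i=1}^n\big(1-\mu_i(S_i)\big).\tag{2}$$
To attain the minimum, take densities with respect to $\sum_i\mu_i$ and give each point to a player of highest density. The conflict is $0$ for disjointly supported valuations and $n-1$ for identical ones. We study
$$\mathbf W^*(n,D)=\sup_{\text{Sybil-proof mechanisms}}\ \ \inf_{|P|=n,\ \Delta(P)\le D}\mathbf W(P).$$
The theorem of [9] says that $\mathbf W^*(n,n-1)=n/2^{n-1}$.

### 2.2 Pie shrinking with conflict

The mechanism starts from an optimal partition. It compensates each player for what that partition denies her by giving her a chance of receiving everything.

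> **Conflict mechanism**
>
> 1. Collect the reports $\nu_1,\dots,\nu_n$. Give each point provisionally to a report of highest density, breaking ties by a uniformly random order of the reports. Call the resulting partition $S_1,\dots,S_n$. Put $d_i=1-\nu_i(S_i)$ and $\Delta=\sum_id_i$.
> 2. If $e^{-\Delta}<2^{1-n}$, give the whole cake to report $i$ with probability $2^{1-n}$, for each $i$.
> 3. Otherwise, implement the partition with probability $e^{-\Delta}$, and give the whole cake to report $i$ with probability $d_ie^{-\Delta}$, for each $i$.
> 4. With the remaining probability, allocate nothing.

The listed events are mutually exclusive. This is possible because $n2^{1-n}\le1$ and $(1+\Delta)e^{-\Delta}\le1$. Step 2 produces the same shares as the mechanism of [9].

**Theorem 1.** *The conflict mechanism is Sybil-proof and envy-free in expectation. On every profile $P$ of $n$ valuations, each player obtains expected value exactly $\max\{e^{-\Delta(P)},2^{1-n}\}$.*

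**Note:** The proofs of the payoff formula and of Sybil-proofness do not use additivity. They also apply to finitely many indivisible goods and arbitrary monotone valuations, normalized to $0$ on the empty bundle and $1$ on the full bundle. In that setting, Step 1 draws an optimal partition uniformly, and a player receives the union of her identities' bundles.

## 3 Lower Bounds for Sybil-Proof Cake Cutting

All impossibility results below use only simple valuations, both as true valuations and as false reports.

### 3.1 Lower bound in terms of conflict

Copying a report adds one unit of conflict and must at least halve its payoff. This gives a first bound.

**Proposition 2.** *For every $n\ge1$ and $0\le D\le n-1$,*
$$\max\{e^{-D},2^{1-n}\}\le\frac{\mathbf W^*(n,D)}{n}\le4\cdot2^{-D}.$$

At $D=n-1$ the correct base is $2$, so the base $e$ might look like a weakness of our mechanism. The main theorem shows that it is unavoidable when $n$ is large compared with $D$. Many small disputes can do more damage than a few complete ones with the same total conflict.

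**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $K$ with the following property. Let $D\ge0$ and $n\ge K(1+D)$. Every Sybil-proof mechanism has a profile $P$ of $n$ simple valuations with*
$$\Delta(P)\le D\qquad\text{and}\qquad\mathbf W(P)\le n\,e^{-D+\delta(1+D)}.$$
*Moreover, some partition gives every player of $P$ value at least $1-\delta$.*

**Corollary 4.** *For fixed $D\ge0$,*
$$\lim_{n\to\infty}\frac{\mathbf W^*(n,D)}{n}=e^{-D}.$$
*Over all profiles of conflict at most $D$, with any number of players, the largest payoff that a Sybil-proof mechanism can guarantee to every player is exactly $e^{-D}$. So is the largest fraction of $\mathrm{OPT}$ that it can guarantee. If instead $D\to\infty$ with $D=o(n)$, then $\mathbf W^*(n,D)=n\,e^{-(1+o(1))D}$.*

The conflict mechanism attains these guarantees for all $D$ at once.

### 3.2 Players with almost disjoint interests

Suppose that some partition gives every player at least $\alpha$. Then $\Delta\le(1-\alpha)n$, and Theorem 1 gives each player at least $e^{-(1-\alpha)n}$. An exponential loss is necessary in the worst case, however close the constant $\alpha$ is to $1$.

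**Theorem 5.** *Let $n\ge4$ and $0<\alpha\le1-1/n$. Every Sybil-proof mechanism has a profile $P$ of $n$ simple valuations such that some partition gives every player at least $\alpha$, but*
$$\mathbf W(P)\le\Big(\frac{1+\alpha}{2}\Big)^{n}e^{O(\sqrt n\log n)}.$$
*The implied constant is absolute.*

For example, there are instances where everybody could receive $0.99$, and yet all players together receive at most $0.995^{\,n-o(n)}$.

**Note:** Symmetry is not needed for these lower bounds. Suppose that a mechanism depends on labels in $\mathbb N$, and is Sybil-proof when a player may add any unused labels to her own. Label the reports by a uniformly random injection into $[n]$, and allocate nothing if there are more than $n$ reports. The resulting mechanism is symmetric. It satisfies (1), as one sees by giving the honest report the label of $\nu_1$ and averaging. Its welfare on an $n$-player profile is an average over labelings, so each bound holds for the original mechanism under some labeling.

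### 3.3 Traps

To prove Theorems 3 and 5, we add players in rounds and follow the payoff that a hypothetical newcomer would obtain. Each round forces this payoff down at a small cost in conflict. We then transfer the newcomer's loss to the actual players.

The transfer requires us to drop feasibility. A *rule* assigns a bounded nonnegative measurable function $x(\nu\mid F)$ to each simple valuation $\nu$ and finite multiset $F$ of simple valuations, subject only to (1). Every Sybil-proof mechanism defines a rule.

We also allow nonzero finite simple measures as reports, with the convention that the rule sees their normalizations. We keep the formula $U(\mu\mid F)=\mu(x(\mu\mid F))$. Thus $U(c\mu\mid F)=cU(\mu\mid F)$ for $c>0$, and (1) still holds.

**Lemma 6.** *Every rule has the following properties.*

*(a) If $\nu\le\mu$, then $U(\nu\mid F,G)\le U(\mu\mid F)$ for every $G$.*

*(b) If $G=(\nu_1,\dots,\nu_k)$ and $\nu_j\le\mu$ for each $j$, then $\sum_jU(\nu_j\mid F,G_{-j})\le U(\mu\mid F)$.*

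*(c) $U(\nu+\sigma\mid F)\le U(\nu\mid F)+\sigma\big(x(\nu+\sigma\mid F)\big)$.*

The next lemma concerns two players with main interests $p$ and $q$ and a small common interest $r$. Informally, on average the keener player must give up the other's value for $r$, as she would in a second-price auction. This is the source of the sharp constant.

**Lemma 7.** *Let $p,q,r$ be simple valuations and $m\ge1$ an integer. Put $p_a=p+am^{-2}r$ and $q_a=q+am^{-2}r$. For every rule and every $F$,*
$$\frac1{2m}\sum_{a=1}^m\Big[U(p_m\mid F,q_a)+U(q_m\mid F,p_a)\Big]\le\frac{U(p\mid F)+U(q\mid F)}2+\frac{U(r\mid F)}{2m}.$$

**Definition 8.** Let $I$ be an interval and $H\ge1$. An *$(\ell,H,\rho)$-trap on $I$* is a random object with finitely many outcomes. It consists of a profile $G$ of $\ell$ simple valuations, disjoint slices of $I$ *reserved* for the members of $G$, and a simple valuation $\pi$ called the *probe*. We require that $\nu\le H\lambda_I$ for every member $\nu$ of $G$, and that every rule satisfies
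$$\mathbb E\,U(\pi\mid G)\le\rho\,U(\lambda_I\mid\emptyset).$$
The *loss* of a member is one minus its value for its reserved slice.

**Lemma 9.** *On every interval $I$ there are the following traps.*

*(i) For $\beta\in(0,1]$ and an integer $\ell\ge0$, an $\big(\ell,\,2^\ell,\,(\frac{1+\beta}2)^\ell\big)$-trap in which every loss is $1-\beta$.*

*(ii) For integers $m\ge4$ and $L\ge0$, a trap with*
$$\ell=2m^2L,\qquad H=(2m^2+2)^L,\qquad\rho=\exp\Big(-\frac L{2m}\Big(1-\frac3m\Big)\Big).$$
*Each loss is at most $1/m$. The sum of the losses is at most $\Lambda=m^{-2}(a_1+\dots+a_L)$, where the $a_t$ are independent and uniform on $[m]$. The probe gives value zero to all reserved slices.*

A trap bounds only the payoff of its probe. To reach every player, we use several traps and give their members a small interest in the whole cake.

**Spreading a trap:** Fix an integer $k\ge2$, a number $\eta\in(0,1)$, and $n\ge k\ell$. Build a random profile $P$ as follows.

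1. Cut the cake into $k+1$ equal intervals $I_0,\dots,I_k$.
2. Draw independent $(\ell,H,\rho)$-traps on $I_1,\dots,I_k$. For each member $\nu$ of each trap, put the valuation $\hat\nu=(1-\eta)\nu+\eta\lambda$ in $P$.
3. If $s=n-k\ell$ is positive, cut $I_0$ into $s$ equal intervals. For each one, add a player who is uniform on it, and reserve it for her.

All reserved slices are disjoint. Step 2 raises each loss by at most $\eta$, and the players of Step 3 have loss zero.

**Lemma 10.** *For every Sybil-proof mechanism, this profile satisfies*
$$\mathbb E\,\mathbf W(P)\le n(k+1)H\Big(\frac{(k+1)\rho}{\eta}\Big)^{k-1}.$$

Our bounds leave the following question open. For fixed $\varepsilon\in(0,1)$, what is the asymptotic value of $\frac1{\varepsilon n}\ln\big(n/\mathbf W^*(n,\varepsilon n)\big)$? Its limit points lie in $[\ln2,1]$. They tend to $1$ as $\varepsilon\to0$ by Theorem 3, and to $\ln2$ as $\varepsilon\to1$ by Proposition 2.

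## A Appendix

### A.1 Proof for the mechanism

**Proof of Theorem 1:** The number $\Delta$ does not depend on the tie-breaking order. All the following calculations hold for each fixed order.

*Payoffs and envy.* In Step 2 all shares are equal and are worth $2^{1-n}$. In Step 3, a truthful player $i$ values the share of player $j$ at
$$e^{-\Delta}\big(\nu_i(S_j)+1-\nu_j(S_j)\big).$$
For $j=i$ this equals $e^{-\Delta}$. For $j\ne i$ it is at most $e^{-\Delta}$, because optimality of the partition gives $\nu_i(S_j)\le\nu_j(S_j)$. This proves the payoff formula and envy-freeness.

*Sybil-proofness.* Let a player with valuation $\mu$ face a profile $F$ of $n-1$ reports, and let her submit $k\ge1$ arbitrary reports. If Step 2 is used, she obtains $k\,2^{2-n-k}\le2^{1-n}$.

Suppose that Step 3 is used. Let $S$ be the union of her identities' provisional slices. Let $d$ be the sum of the $d_j$ over her identities, and $d'$ the sum over $F$. Her payoff is $e^{-d-d'}(\mu(S)+d)$. The inequality $t\le e^{t-1}$, with $t=\mu(S)+d$, gives
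$$e^{-d-d'}\big(\mu(S)+d\big)\le e^{-(1-\mu(S))-d'}\le e^{-\Delta(\mu,F)}.$$
The last step is (2), applied to the partition that gives $S$ to $\mu$ and keeps the slices of $F$.

In both cases she obtains at most $\max\{e^{-\Delta(\mu,F)},2^{1-n}\}$, which is her payoff from one truthful report. $\square$

### A.2 Proofs of the lemmas

**Proof of Lemma 6:** For (a), apply (1) with true valuation $\mu$ and reports $(\nu,G)$. Drop the nonnegative terms belonging to $G$, and use $\nu\le\mu$. For (b), apply (1) to $G$ and use $\nu_j\le\mu$ in the $j$th term. For (c), put $y=x(\nu+\sigma\mid F)$. Then $U(\nu+\sigma\mid F)=\nu(y)+\sigma(y)$, and $\nu(y)\le U(\nu\mid F)$ by (1) with $k=1$. $\square$

**Proof of Lemma 7:** Fix $a\in[m]$. For each $b\in[m]$, Lemma 6(c) gives
$$U(p_b\mid F,q_a)\le U(p_{b-1}\mid F,q_a)+m^{-2}\,r\big(x(p_b\mid F,q_a)\big).$$
Sum over $b$. Since $U(p_0\mid F,q_a)\le U(p\mid F)$ by Lemma 6(a), we obtain
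$$U(p_m\mid F,q_a)\le U(p\mid F)+m^{-2}\sum_{b=1}^mr\big(x(p_b\mid F,q_a)\big).\tag{3}$$
In the same way, for each $b\in[m]$,
$$U(q_m\mid F,p_b)\le U(q\mid F)+m^{-2}\sum_{a=1}^mr\big(x(q_a\mid F,p_b)\big).\tag{4}$$
A player with valuation $r$ could submit both $p_b$ and $q_a$. So (1) gives
$$r\big(x(p_b\mid F,q_a)\big)+r\big(x(q_a\mid F,p_b)\big)\le U(r\mid F).$$
Add (3) over all $a$ and (4) over all $b$. The right-hand sides total at most $mU(p\mid F)+mU(q\mid F)+U(r\mid F)$. Dividing by $2m$ proves the lemma. $\square$

**Proof of Lemma 9:** Both constructions start with $G=\emptyset$ and $\pi=\lambda_I$, and use fresh randomness in each round.

*(i)* The probe is always uniform on an interval $J$. In one round, let $J'$ and $J''$ be the leftmost and rightmost subintervals of $J$ of length $|J|/(1+\beta)$. They cover $J$. Choose one of them uniformly to carry the new probe, and add the uniform valuation on the other to $G$.

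Reserve for the new member the part of $J$ outside the new probe's interval. This part has length $\beta|J|/(1+\beta)$, so the member values it at $\beta$. Later rounds take place inside the new probe's interval, so the reserved slices are disjoint.

Both $\lambda_{J'}$ and $\lambda_{J''}$ are at most $(1+\beta)\lambda_J\le2\lambda_J$. Lemma 6(b) therefore gives
$$\tfrac12\big[U(\lambda_{J'}\mid G,\lambda_{J''})+U(\lambda_{J''}\mid G,\lambda_{J'})\big]\le\tfrac{1+\beta}2\,U(\lambda_J\mid G).$$
After $\ell$ rounds we have the stated $H$ and $\rho$.

*(ii)* Put $N=2m^2+2$. One round, starting from $(G,\pi)$, is as follows.

1. Cut the set on which $\pi$ has positive density into $N$ *cells*, each a finite union of intervals of $\pi$-measure $1/N$. Conditioning $\pi$ on the cells gives $N$ simple valuations, each at most $N\pi$.
2. Draw a uniformly random ordered triple $(p,q,r)$ of distinct valuations among these. Independently, draw $a$ uniformly from $[m]$.
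3. Add the other $N-3$ valuations to $G$, reserving for each its own cell. Call the resulting profile $G'$.
4. In the notation of Lemma 7, add the normalization of $q_a$, and reserve the cell of $q$ for it. Call the resulting profile $G^+$. The new probe is $\pi^+=p_m/(1+1/m)$.

The round adds $N-2=2m^2$ members. Only the last has a positive loss, and that loss is at most $a/m^2\le1/m$. The new probe lives on the cells of $p$ and $r$, which are not reserved. By induction, the reserved slices are disjoint and the probe vanishes on them. The new members and the new probe are convex combinations of valuations bounded by $N\pi$. After $L$ rounds we may therefore take $H=N^L$.

It remains to bound the probe's payoff. All expectations below are conditional on $(G,\pi)$. Given $q$ and $r$, the valuation $p$ is uniform among the remaining $N-2$ cell valuations, and $G'$ consists of $G$ and the other $N-3$ of them. Apply Lemma 6(b) to these $N-2$ valuations, with $\mu=N\pi$. This gives
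$$\mathbb E\,U(p\mid G')\le\frac N{N-2}\,U(\pi\mid G)=\Big(1+\frac1{m^2}\Big)U(\pi\mid G).\tag{5}$$
The profile $G'$ depends only on the unordered triple. Hence (5) also holds with $q$ or $r$ in place of $p$.

Exchanging $p$ and $q$ changes neither $G'$ nor the law of the triple. So $\mathbb E\,U(p_m\mid G',q_a)$ equals the expectation of the left-hand side of Lemma 7, with $F=G'$. That lemma and (5) give
$$\mathbb E\,U(\pi^+\mid G^+)\le\frac{1+\frac1{2m}}{1+\frac1m}\Big(1+\frac1{m^2}\Big)U(\pi\mid G).$$
The factor on the right is
$$\Big(1-\frac1{2m+2}\Big)\Big(1+\frac1{m^2}\Big)\le\exp\Big(-\frac1{2m+2}+\frac1{m^2}\Big)\le\exp\Big(-\frac1{2m}+\frac3{2m^2}\Big).$$
Iterating over $L$ rounds gives the stated $\rho$. $\square$

**Proof of Lemma 10:** Let $x$ be the mechanism's share map, and fix a profile $F$ of simple valuations. For a profile $G$, let $\hat G$ be obtained by applying $\nu\mapsto\hat\nu$ to each member. Define
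$$\tilde x(\nu\mid G)=(1-\eta)\,y+\eta\,\lambda(y),\qquad\text{where }y=x(\hat\nu\mid F,\hat G).$$
The second summand is a constant function. For every simple valuation $\mu$,
$$\mu\big(\tilde x(\nu\mid G)\big)=\hat\mu\big(x(\hat\nu\mid F,\hat G)\big).$$
Thus (1) for $x$ implies (1) for $\tilde x$. So $\tilde x$ is a rule, and its payoff function on valuations is $\tilde U(\mu\mid G)=U(\hat\mu\mid F,\hat G)$.

Let $(G,\pi)$ be the trap on one of the intervals $I=I_j$. Applying Definition 8 to $\tilde x$ gives
$$\mathbb E\,U(\hat\pi\mid F,\hat G)\le\rho\,U(\widehat{\lambda_I}\mid F).$$
We have $\eta\lambda\le\hat\pi$ and $\widehat{\lambda_I}\le(k+1)\lambda$. By Lemma 6(a),
$$\mathbb E\,U(\lambda\mid F,\hat G)\le\theta\,U(\lambda\mid F),\qquad\text{where }\theta=\frac{(k+1)\rho}\eta.\tag{6}$$

Let $Q_j$ be the profile of players coming from all traps except the $j$th. Inequality (6) holds for every $F$, the traps are independent, and $U(\lambda\mid\emptyset)\le1$. Applying (6) to these $k-1$ traps in turn gives $\mathbb E\,U(\lambda\mid Q_j)\le\theta^{k-1}$.

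A player from the $j$th trap has valuation at most $(k+1)H\lambda$. By Lemma 6(a), her payoff in $P$ is at most $(k+1)H\,U(\lambda\mid Q_j)$. Each of the $s$ players on $I_0$ has valuation at most $(k+1)s\lambda$. By Lemma 6(b) and then (a), their payoffs total at most $(k+1)s\,U(\lambda\mid Q_1)$. Add these bounds, take expectations, and use $k\ell H+s\le nH$. $\square$

### A.3 Proofs of the lower bounds

**Proof of Proposition 2:** The first inequality follows from Theorem 1. For the second, let $u_j$ be the payoff of $\lambda$ against $j$ copies of $\lambda$. Lemma 6(b) gives $2u_{j+1}\le u_j$, so $u_j\le2^{-j}$.

Put $d=\lfloor D\rfloor$. Take $d$ players with valuation $\lambda$, and $n-d$ players who are uniform on disjoint intervals of length $1/(n-d)$. The conflict is at most $d$. By Lemma 6(a), each player of the first kind, if there is any, obtains at most $u_{d-1}$. By Lemma 6(b), the players of the second kind obtain at most $(n-d)u_d$ in total. The welfare is therefore at most $(n+d)2^{-d}\le4n2^{-D}$. $\square$

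**Proof of Theorem 3:** We treat large and bounded $D$ separately. In both cases, (2) bounds the conflict by the sum of the losses.

*Large $D$.* Set
$$m=\lceil14/\delta\rceil,\qquad k=\lceil2m^2\ln(2m^2+2)\rceil,\qquad\eta=\frac1{4m^4}.$$
Let $L\ge0$ be the largest integer for which $d=kL/(2m)$ is at most $D/(1+2/m)$. Then
$$D(1-2/m)-k\le d\le D.$$
Spread the trap of Lemma 9(ii) with these parameters. The traps contribute $2m^2kL=4m^3d$ players, so the construction is possible whenever $n\ge4m^3D$. Every loss is at most $1/m+\eta\le\delta$.

The sum of the $k$ variables $\Lambda$ is symmetric about its mean $d(1+1/m)$. Spreading adds at most $4m^3d\eta=d/m$ to the total loss. With probability at least $1/2$, we therefore have
$$\Delta(P)\le d(1+2/m)\le D.$$

The choice of $k$ gives $H=\exp\big(\tfrac{2md}k\ln(2m^2+2)\big)\le e^{d/m}$. Since $k\ge m$, we also have
$$\rho^{k-1}=e^{-d(1-1/k)(1-3/m)}\le e^{-d(1-4/m)}.$$
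It follows that
$$H\rho^{k-1}\le e^{-d(1-5/m)}\le e^ke^{-D(1-7/m)}\le e^ke^{-D+\delta D/2}.$$
Welfare is nonnegative, so conditioning on $\Delta(P)\le D$ at most doubles its expectation. By Lemma 10, some outcome has $\Delta(P)\le D$ and
$$\mathbf W(P)\le C\,n\,e^{-D+\delta D/2},\qquad\text{where }C=2e^k(k+1)^k\eta^{1-k}.$$
The constant $C$ depends only on $\delta$. This proves the theorem for $D\ge D_0:=(2/\delta)\ln C$, provided that $K\ge4m^3$.

*Bounded $D$.* If $D\le\delta$, take $n$ players who are uniform on disjoint intervals. Their conflict is zero, and their welfare is at most $n\le ne^{-D+\delta}$.

Now let $\delta<D<D_0$. We use a new integer $M\ge\max\{4,1/\delta\}$, to be chosen in terms of $\delta$ alone. Let $L$ be the largest integer for which $d=L/(2M)$ is at most $(D-\delta/4)/(1+1/M)$. Draw one trap $(G,\pi)$ from Lemma 9(ii) on the whole cake, with parameters $M$ and $L$. It has $\ell\le4M^3D_0$ members. Since $d\ge(D-\delta/4)(1-1/M)-1/(2M)$,
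$$\rho=e^{-d(1-3/M)}\le\exp\Big(-D+\frac\delta4+\frac{4D_0+1}M\Big).$$
Also $\mathbb E\Lambda=d(1+1/M)\le D-\delta/4$ and $\operatorname{Var}\Lambda\le L/M^2\le2D_0/M$. Chebyshev's inequality gives
$$\Pr[\Lambda>D]\le\frac{32D_0}{M\delta^2}.$$
Choose $M$ large enough that these bounds imply $\rho/\Pr[\Lambda\le D]\le e^{-D+\delta/2}$ for all $D\in(\delta,D_0)$. Since $\mathbb E\,U(\pi\mid G)\le\rho$, some outcome satisfies
$$\Lambda\le D\qquad\text{and}\qquad U(\pi\mid G)\le e^{-D+\delta/2}.$$

Fix this outcome, and let $n\ge8M^3D_0e^{D_0}/\delta$, so that $s=n-\ell$ is positive. Cut the set on which $\pi$ has positive density into $s$ cells of equal $\pi$-measure. Form $P$ by adding the $s$ conditional valuations to $G$, reserving for each its own cell. These cells avoid the slices already reserved. Hence $\Delta(P)\le D$, and every loss is at most $1/M\le\delta$.

Each new valuation is at most $s\pi$. By Lemma 6(b), the new players obtain at most $sU(\pi\mid G)$ in total. Each member of $G$ obtains at most $1$. Therefore
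$$\mathbf W(P)\le ne^{-D+\delta/2}+4M^3D_0\le ne^{-D}\Big(e^{\delta/2}+\frac\delta2\Big)\le ne^{-D+\delta}.$$
Taking $K=\max\{4m^3,\ 8M^3D_0e^{D_0}/\delta\}$ covers both cases. $\square$

**Proof of Corollary 4:** On every profile of conflict at most $D$, Theorem 1 gives each player at least $e^{-D}$. The welfare is then at least $ne^{-D}\ge e^{-D}\,\mathrm{OPT}$. Together with Theorem 3, this shows that for every $\delta\in(0,1)$ and $n\ge K(1+D)$,
$$e^{-D}\le\frac{\mathbf W^*(n,D)}n\le e^{-D+\delta(1+D)}.$$
Since $\delta$ is arbitrary, both statements about $\mathbf W^*$ follow.

On the profile given by Theorem 3, the smallest payoff is at most $\mathbf W(P)/n$, and the ratio to the optimum is at most $\mathbf W(P)/(n-D)$. For fixed $D$, let $n\to\infty$ and then $\delta\to0$. This shows that neither guarantee can exceed $e^{-D}$. $\square$

**Proof of Theorem 5:** Spread the trap of Lemma 9(i) with $\beta=\alpha+1/n$, $\eta=1/n$ and $k=\ell=\lfloor\sqrt n\rfloor$. In every outcome, each player values her reserved slice at least at $\beta-\eta=\alpha$. By Lemma 10, some outcome satisfies
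$$\mathbf W(P)\le n(k+1)2^k\big((k+1)n\big)^{k-1}\Big(\frac{1+\beta}2\Big)^{k(k-1)}.$$
The factors before the last one multiply to $e^{O(\sqrt n\log n)}$. For the last, use $k(k-1)\ge n-3\sqrt n$ and $1+\beta\le(1+\alpha)(1+1/n)$ to obtain
$$\Big(\frac{1+\beta}2\Big)^{k(k-1)}\le2^{3\sqrt n}\Big(\frac{1+\beta}2\Big)^n\le e\,2^{3\sqrt n}\Big(\frac{1+\alpha}2\Big)^n.\qquad\square$$
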